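# The Price of SQL Integration for Differentially Private Multi-Way Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual sensitivity was designed so that a private join count can be released by running a few SQL queries and passing their answers to a user-defined function. We ask how much accuracy this design gives up. Our model is deterministic, non-recursive SQL of fixed depth that compares keys only for equality and exports only numbers, followed by arbitrary computation. For self-join-free joins under set semantics, with $n_P\ge2$ private relations and smoothing parameter $\beta$, residual sensitivity can exceed smooth sensitivity by a factor of order $\beta^{-(n_P-1)}$. We show that the best worst-case factor attainable in the model is $\Theta(\beta^{-(n_P-2)})$. The lower bound extends to all unbiased pure differentially private mechanisms in the model. For a query with a projection, the factor becomes $N^{1-o(1)}$ on instances of size $N$, even at fixed $\beta$. Allowing bias does not remove the price. On a three-relation join and for small $\varepsilon$, every mechanism in the model has error $\varepsilon^{-1-c}$ on some instance where a matching algorithm achieves $O(1/\varepsilon)$, with $c>0$ depending on the depth. All the lower bounds are unconditional.

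**KEYWORDS:** Differential privacy, join, smooth sensitivity, expressive power of SQL

## 1 INTRODUCTION

A public catalog lists bundles of three products, and three vendors keep private tables of what they have in stock. An analyst who wants the number of bundles that can be delivered writes:

```sql
SELECT count(*)
FROM Bundle, Stock1, Stock2, Stock3
WHERE Bundle.A = Stock1.A AND Bundle.B = Stock2.B
  AND Bundle.C = Stock3.C
```

Under $\varepsilon$-differential privacy (DP), an unbiased answer must hide the effect of about $k=1/\varepsilon$ additional stock entries. In a sparse catalog these complete $O(k)$ bundles, while in a catalog with a dense corner they complete $\Omega(k^3)$. An accurate mechanism should tell the two catalogs apart.

Dong and Yi [9] judge mechanisms for such queries by three criteria: *utility*, *efficiency*, and *integration* into an existing database system. They meet the third by using only a constant number of SQL queries and a user-defined function (UDF), and they suspect that an algorithm for the exact smooth sensitivity would be too complicated to meet it. This paper treats integration as a computational model and asks:

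> *What is the best utility that any fixed collection of SQL queries, followed by any UDF, can achieve?*

### 1.1 Previous Work

*Smooth sensitivity.* Noise may be calibrated to any $\beta$-smooth upper bound on local sensitivity, and the smallest such bound is the smooth sensitivity $SS$ [21].

*Elastic and residual sensitivity.* Both are smooth upper bounds computable in SQL. Elastic sensitivity [14] can exceed $SS$ by a factor polynomial in the instance size $N$. Residual sensitivity $RS$ is within a factor $O(\beta^{-(n_P-1)})$ of $SS$ [9], and has been extended to self-joins [10]. This factor is a constant in data complexity, but not a small one. With Laplace noise, $\varepsilon=0.8$ and $\delta=10^{-9}$, one has $1/\beta\approx54$.

*Truncation.* Biased mechanisms can do better by capping the contribution of each tuple. They solve flow problems or linear programs [6, 8, 16], or use combinatorial algorithms on the whole graph [1, 7]. These procedures run outside SQL, and we know of no earlier result showing that they must.

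### 1.2 Our Results

We call a function or mechanism *integrable* if it sees the database only through deterministic, non-recursive SQL of fixed depth that compares keys by equality and exports only numbers (Section 3.3). Aggregates, arithmetic and the UDF are unrestricted. Relations are sets, as in [9].

1. **Joins.** For every self-join-free join with $n_P\ge2$ private relations, we give an integrable smooth upper bound that never exceeds $RS$ and is within $O(\beta^{-(n_P-2)})$ of $SS$ (Theorem 4.4). On star joins no integrable bound has a better exponent, and neither does any integrable unbiased $\varepsilon$-DP mechanism (Theorem 6.3). So in the worst case $RS$ misses the SQL optimum by one factor of $1/\beta$, and the rest of its loss is the price of integration.

2. **Biased mechanisms.** On a three-relation join and for small $\varepsilon$, every integrable mechanism has error $\varepsilon^{-1-c}$ on an instance where truncation achieves $O(1/\varepsilon)$ (Theorem 7.3). Here $c>0$ depends on the depth.

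3. **Projections.** For one query with a projection and any fixed $\beta$, every integrable smooth upper bound is $N^{1-o(1)}$ on instances with $SS\le1$ (Theorem 7.4).

The lower bounds are asymptotic, and their constants deteriorate quickly with the depth. The first rests on a hiding theorem that may be useful elsewhere: any structure can be padded with sparse material so that SQL of a given depth learns nothing about it beyond the size of its universe (Theorem 5.5).

Sections 2 and 3 give the background. Section 4 presents the upper bound, Section 5 the hiding theorem, and Section 6 the matching lower bound. Section 7 treats bias and projections.

## 2 RELATED WORK

Our model comes from the study of SQL with aggregates by Hella, Libkin, Nurmonen and Wong [13, 18]. Its indistinguishability relation is that of Hella's bijective game [12], which Grohe [11] characterized by homomorphism counts.

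Atserias and Dawar [3] prove unconditional inapproximability for constraint satisfaction and vertex cover in fixed-point logic with counting, using the parity gadgets of Cai, Fürer and Immerman [4]. Their logic is stronger than ours, and their gaps are constant factors. We need an arbitrary dense structure on one side and a uniformly sparse one on the other. We also use an even/odd gadget, together with the standard inversion between homomorphism counts and injective counts [20].

Kuhn, Moscibroda and Wattenhofer [17] show that local algorithms approximate matchings poorly. Kapralov et al. [15] construct graphs with identical neighborhoods and very different matching sizes. This rules out approximating the truncation program itself, but leaves open whether some other stable function could replace it. Section 7 excludes every replacement.

Our use of the Chapman–Robbins inequality [5] for unbiased private estimators follows Asi and Duchi [2].

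## 3 PRELIMINARIES

### 3.1 Joins and Differential Privacy

A join is $q=R_1(\mathbf x_1)\bowtie\cdots\bowtie R_n(\mathbf x_n)$, with distinct relation names and attributes ranging over an infinite domain. The private relations are indexed by $P\subseteq[n]$, and $n_P=|P|$. Instances are *neighbors* if they differ by inserting, deleting or changing one tuple of a private relation, and $d(\mathbf I,\mathbf I')$ is the resulting distance. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathbf I)\in Y]\le e^\varepsilon\Pr[\mathcal M(\mathbf I')\in Y]+\delta$$
for all neighbors and all events $Y$. It is $\varepsilon$-DP if $\delta=0$, and *unbiased* if $\mathbb E\,\mathcal M(\mathbf I)=|q(\mathbf I)|$ for every $\mathbf I$.

If two distributions on the reals satisfy $\mathsf Q\le e^a\mathsf P$, then the density $d\mathsf Q/d\mathsf P$ has variance at most $e^a-1$ under $\mathsf P$. Cauchy–Schwarz gives
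$$(\text{mean of }\mathsf Q-\text{mean of }\mathsf P)^2\le(e^a-1)\operatorname{Var}(\mathsf P).\tag{1}$$

### 3.2 Smooth and Residual Sensitivity

The local sensitivity $LS(\mathbf I)$ is the largest change in $|q|$ between $\mathbf I$ and a neighbor. Let $LS^{(k)}(\mathbf I)$ be the maximum of $LS$ within distance $k$ of $\mathbf I$, and let
$$SS_\beta(\mathbf I)=\max_{k\ge0}e^{-\beta k}LS^{(k)}(\mathbf I).$$
A *$\beta$-smooth upper bound* is a function $\hat S\ge LS$ with $\hat S(\mathbf I)\le e^\beta\hat S(\mathbf I')$ for all neighbors. Every such function is at least $SS_\beta$. For $\beta=\varepsilon/10$, it yields an unbiased $\varepsilon$-DP mechanism with standard deviation $10\hat S(\mathbf I)/\varepsilon$ [9, 21].

For $D\subseteq[n]$, let $q_D$ be the join of the atoms in $D$, and let $\partial q_D$ be the set of attributes it shares with the other atoms. Its *maximum boundary* is
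$$T_D(\mathbf I)=\max_{t\in\mathbf{dom}(\partial q_D)}|q_D(\mathbf I)\ltimes t|,\qquad T_\emptyset=1.$$
This depends only on the relations in $D$, and is monotone in them. We write $D-l$ for $D\setminus\{l\}$.

**Fact 3.1** ([9, Theorem 4.5 and Lemma 4.6]).

(a) $LS(\mathbf I)=\max_{i\in P}T_{[n]-i}(\mathbf I)$.

(b) If $\mathbf I,\mathbf I'$ differ by one tuple of $R_l$ and $l\in D$, then $|T_D(\mathbf I)-T_D(\mathbf I')|\le T_{D-l}(\mathbf I')$.

With $|\mathbf s|=\sum_l s_l$, residual sensitivity is
$$RS_\beta(\mathbf I)=\max_{i\in P}\ \max_{\mathbf s\in\mathbb N^{P-i}}e^{-\beta|\mathbf s|}\sum_{E\subseteq P-i}T_{[n]-i-E}(\mathbf I)\prod_{l\in E}s_l .$$

### 3.3 Integrable Functions and Mechanisms

A *fact* is a tuple together with its relation name, and a *structure* on a finite universe $U$ is a set of facts over $U$. An instance is a structure on any finite universe containing its values, which we call *keys*. For a tuple $\bar a$ over $U$, let $\mathrm{tp}_0(\bar a)$ record the equalities and facts that hold among its entries, and let
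$$\mathrm{tp}_{r+1}(\bar a)=\big(\mathrm{tp}_0(\bar a),\ \{\!\{\mathrm{tp}_r(\bar ab):b\in U\}\!\}\big),$$
where $\{\!\{\cdot\}\!\}$ denotes a multiset. We write $\mathbf I\equiv_r\mathbf I'$ if, for some choice of universes, the empty tuple has the same $\mathrm{tp}_r$ in both.

*Definition 3.2.* A function (or mechanism) has *depth $r$* if its value (or output distribution) is the same on $\mathbf I$ and $\mathbf I'$ whenever $\mathbf I\equiv_r\mathbf I'$. A family indexed by the privacy parameters is *integrable* if one depth works for all its members.

The next lemma, essentially from [13, 18], explains the definition.

**Lemma 3.3.** *Consider a query built from selection, projection, join, union, difference, grouping with arbitrary aggregates, and arbitrary functions of numbers. If it compares keys only for equality and outputs no keys, then it has finite depth. The depth bound does not depend on the numerical constants or functions used.*

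*Proof.* We show by induction that, for each intermediate table, the bag of numerical rows accompanying a key tuple $\bar a$ is a fixed function of $\mathrm{tp}_r(\bar a)$ for some $r$. Base tables need $r=0$. Operators that drop no key column preserve the property, because the type of a tuple determines the types of its subtuples. Projecting or aggregating away a key column raises $r$ by one. □

The model therefore contains elastic and residual sensitivity. It also allows any number of queries of bounded depth, with numerical parameters chosen adaptively by a randomized UDF. Stored tables that contain keys count toward the depth of the queries that read them.

The model excludes recursion, sorting by keys, and per-row random numbers. Some restriction of this kind is necessary: a query that can export the keys, or their ranks, can hand the entire database to the UDF.

Finally, join two keys by an edge if they occur in a common fact. The *radius-$\rho$ neighborhood* of a key is the substructure induced on the ball of radius $\rho$ around it, with the center marked.

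**Fact 3.4** (Hanf locality [22]; see [19, Chapter 8]). *If two structures have the same number of radius-$3^r$ neighborhoods of each isomorphism type, then they are $\equiv_r$.*

## 4 RANKED RESIDUAL SENSITIVITY

Residual sensitivity charges $s$ insertions into a relation as $s$ copies of the worst one. A set cannot contain the same tuple twice, and for one relation SQL can exploit this by ranking the possible insertions.

### 4.1 Definition and Computation

Assume $n_P\ge2$. For $j\in D\cap P$, let $\mathbf I+J$ be the result of inserting a set $J$ of tuples into $R_j$, and put
$$T^{j,s}_D(\mathbf I)=\max_{|J|\le s}T_D(\mathbf I+J).$$

*Definition 4.1.* For each $i\in P$, fix some $j=j(i)\in P-i$. The *ranked residual sensitivity* is
$$RS^+_\beta(\mathbf I)=\max_{i\in P}\ \max_{\mathbf s\in\mathbb N^{P-i}}e^{-\beta|\mathbf s|}\,V_{i,\mathbf s}(\mathbf I),$$
where
$$V_{i,\mathbf s}(\mathbf I)=\sum_{E\subseteq P-i-j}T^{j,s_j}_{[n]-i-E}(\mathbf I)\prod_{l\in E}s_l .$$

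**Lemma 4.2.** *$RS^+_\beta$ is integrable, and is computable in time polynomial in $N$ and $1/\beta$.*

*Proof.* For a boundary tuple $t$ and a tuple $u\in\mathbf{dom}(\mathbf x_j)$ consistent with it, let $g(t,u)$ count the results of $q_{D-j}$ consistent with both. Since $R_j$ occurs only once in $q$,
$$T_D^{j,s}(\mathbf I)=\max_t\Big(\sum_{u\in I_j}g(t,u)+\text{sum of the $s$ largest }g(t,u)\text{ with }u\notin I_j\Big).\tag{2}$$

If $R_j$ has an attribute that occurs in no other atom, the last term is $s\max_u g(t,u)$. Otherwise every attribute of $u$ is either fixed by $t$ or occurs in $q_{D-j}$. In both cases it suffices to let each attribute range over the existing keys and one placeholder for a fresh key.

So (2) is a group-by count, followed by a top-$s$ aggregate per $t$ and a maximum, and Lemma 3.3 applies. In practice, a running sum ordered by $g$ gives all $s$ at once.

By (2), $T_D^{j,s}\le\frac{s}{s-1}T_D^{j,s-1}$ for $s\ge2$. Hence lowering any coordinate $s_l$ by one divides $V_{i,\mathbf s}$ by at most $s_l/(s_l-1)$. This is less than $e^\beta$ once $s_l>1/(1-e^{-\beta})$, so the UDF needs to examine only coordinates up to that value. □

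### 4.2 Smoothness and Accuracy

**Lemma 4.3.** *$RS^+_\beta$ is a $\beta$-smooth upper bound.*

*Proof.* Taking $\mathbf s=\mathbf 0$ gives $RS^+_\beta\ge LS$ by Fact 3.1(a). Let $\mathbf I,\mathbf I'$ differ by one tuple of $R_l$. If $l=i$, then $V_{i,\mathbf s}$ is unchanged. Otherwise it suffices to show that $V_{i,\mathbf s}(\mathbf I)\le V_{i,\mathbf s+\mathbf e_l}(\mathbf I')$, where $\mathbf e_l$ is the unit vector.

If $l=j$, then $I_j$ has at most one tuple outside $I_j'$. Thus $T_D^{j,s}(\mathbf I)\le T_D^{j,s+1}(\mathbf I')$, and the claim follows.

If $l\ne j$, pair each $E\not\ni l$ with $E\cup\{l\}$, and let $D=[n]-i-E$. Applying Fact 3.1(b) to $\mathbf I+J$ and $\mathbf I'+J$ for an optimal $J$ gives
$$T_D^{j,s_j}(\mathbf I)+s_lT_{D-l}^{j,s_j}(\mathbf I)\le T_D^{j,s_j}(\mathbf I')+(s_l+1)T_{D-l}^{j,s_j}(\mathbf I').$$
Multiply by $\prod_{l'\in E}s_{l'}$ and sum over $E$. □

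**Theorem 4.4.** *For every self-join-free join with $n_P\ge2$, $RS^+_\beta$ is an integrable $\beta$-smooth upper bound, and on every instance*
$$RS_\beta^+\le RS_\beta\qquad\text{and}\qquad RS^+_\beta\le\big(1+e^{\beta-1}/\beta\big)^{n_P-2}SS_\beta .$$

*Proof.* Iterating Fact 3.1(b) gives $T_D^{j,s}\le T_D+sT_{D-j}$, which proves the first inequality.

For the second we adapt the witness argument of [9, Lemma 5.1]. Let $D=[n]-i-E$, and let $J$ and $t$ attain $T_D^{j,s_j}(\mathbf I)$. Extend $t$ to all attributes of the atoms in $E\cup\{i\}$. Insert $J$ into $R_j$, and insert the projections of the extended tuple into the relations of $E$. In the resulting instance, $T_{[n]-i}\ge T_D^{j,s_j}(\mathbf I)$. Therefore
$$e^{-\beta s_j}T_D^{j,s_j}(\mathbf I)\le e^{-\beta s_j}LS^{(s_j+|E|)}(\mathbf I)\le e^{\beta|E|}SS_\beta(\mathbf I).$$
Since $se^{-\beta s}\le1/(e\beta)$, the term indexed by $E$ contributes at most $(e^{\beta-1}/\beta)^{|E|}SS_\beta(\mathbf I)$. Sum over $E$. □

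*Example 4.5.* The *star join* is
$$G(x_1,\dots,x_{n_P})\bowtie R_1(x_1)\bowtie\cdots\bowtie R_{n_P}(x_{n_P}),$$
with $G$ public and the $R_i$ private. If $G$ has one tuple and the $R_i$ are empty, then $SS_\beta\le1$, while $RS_\beta=\Theta(\beta^{-(n_P-1)})$ and $RS^+_\beta=\Theta(\beta^{-(n_P-2)})$. □

*Remark.* When $n_P=2$, Theorem 4.4 says that SQL computes smooth sensitivity exactly.

## 5 HIDING A STRUCTURE FROM SQL

Fix a schema. We pad a structure so that every count SQL can take around a tuple depends only on a few facts near that tuple. For the empty tuple, the count will then depend on nothing.

### 5.1 Schemes and Patterns

A *scheme* $\Phi$ assigns to each finite set $U$ a set $U^\Phi\supseteq U$, and to each structure $B$ on $U$ a structure $\Phi(B)\supseteq B$ on $U^\Phi$. For some constant $w$ we require:

- **(S1)** Each element of $U^\Phi$ is assembled, by forming tuples and sets, from labels and at most $w$ elements of $U$, called its *support*. The construction commutes with permutations of $U$, and $|U^\Phi|\le(2|U|)^w$.
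- **(S2)** Whether a fact is in $\Phi(B)$ depends only on the restriction of $B$ to the supports of its elements.
- **(S3)** Each fact of $\Phi(B)\setminus B$ can be charged to one of its elements outside $U$, with no element charged more than $w$ times.

The identity is a scheme, and a composition of schemes is a scheme. A quantity attached to some elements of $U^\Phi$ is *local* if, with those elements fixed, it depends only on the restriction of $B$ to their supports.

A *pattern* $(F,Y)$ is a nonempty set $F$ of facts together with a set $Y$ of *roots* among the elements $V(F)$ occurring in it. For a structure $A$ and a map $\alpha$ from $Y$ to its universe, $\hom(F,\alpha;A)$ counts the homomorphisms $F\to A$ extending $\alpha$.

**Lemma 5.1.** *Let $p$ be a function of structures on $W$ that is a polynomial of degree at most $e$ in the indicators of facts. Suppose $p$ is invariant under the permutations of $W$ that fix a set $W_0$ pointwise. Then $p$ is a linear combination of $1$ and counts $\hom(F,\alpha;\cdot)$ with $|F|\le e$ and $\alpha$ mapping into $W_0$.*

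*Proof.* The multilinear form of $p$ is a linear combination of orbit sums of monomials. Up to a factor, a nonconstant orbit sum counts the injective homomorphisms from a pattern that send the roots to given elements of $W_0$ and all other vertices outside $W_0$. Inclusion–exclusion over the forbidden coincidences expresses this by homomorphism counts of quotients, which have no more facts. □

Order the isomorphism types of patterns by increasing $|F|$, then by increasing $|V(F)|$, then by *decreasing* $|Y|$, breaking ties arbitrarily. Each pattern has finitely many predecessors.

### 5.2 Canceling One Pattern

Call $\theta=(F,Y)$ *connected* if every fact contains a non-root, and the non-roots are connected to one another through shared facts. For such a $\theta$ we define a scheme $\mathrm{Pad}_\theta$, acting on a structure $A$ with universe $W$.

A *slot* is a pair $(K,Z)$ isomorphic to $(F,Y)$, where $K$ is a set of facts over $W$, not necessarily in $A$. For each slot and each $L\subseteq K$, create a fresh copy of $V(K)\setminus Z$.

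A slot in *state* $\sigma\in\{0,1\}$ contributes the following. For each $L\subseteq K$ with $|K\setminus L|\equiv\sigma\pmod2$, it adds a copy of the facts of $L$, placed on $Z$ and the fresh elements belonging to $L$.

The structure $\mathrm{Pad}_\theta(A)$ consists of $A$ and these contributions, where a slot is in state $1$ exactly when $K\subseteq A$. A fresh element has support $V(K)$ and lies in at most $|F|$ facts, and every added fact contains a fresh element. So (S1)–(S3) hold.

**Lemma 5.2.** *Let $(F',Y')$ be $\theta$ or an earlier pattern, and suppose that $\alpha$ sends no root to a fresh element of the slot $(K,Z)$. Switch this slot from state $0$ to state $1$, keeping everything else fixed. Then $\hom(F',\alpha;\cdot)$ decreases by the number of isomorphisms $(F',Y')\to(K,Z)$ that extend $\alpha$.*

*Proof.* Classify homomorphisms by the set $H$ of vertices sent to fresh elements of the slot, and by their restriction to the other vertices. Facts disjoint from $H$ are unaffected by the state. Split $H$ into connected components, and let $F_c$ be the set of facts meeting component $c$. Each component must map into a single copy $L$. So a restriction that respects the unaffected facts has
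$$\prod_c\ \sum_{g}\big|\{L:\ g(F_c)\subseteq L\subseteq K,\ |K\setminus L|\equiv\sigma\}\big|$$
extensions. Here $g$ ranges over the homomorphisms $F_c\to K$ that send $c$ outside $Z$, send the other vertices into $Z$, and agree with the restriction.

The summand is the same for both states unless $g(F_c)=K$. In that case it is $1$ for state $0$ and $0$ for state $1$.

Suppose $g(F_c)=K$. The order gives $|F'|\le|K|$, so $F_c=F'$ and there is only one component. Next, $g$ is onto $V(K)$ and the order gives $|V(F')|\le|V(K)|$, so $g$ is a bijection. Finally, the roots lie outside $H$ and hence map into $Z$, while the order gives $|Y'|\ge|Z|$. Thus $g$ is an isomorphism of patterns extending $\alpha$. Conversely, every such isomorphism appears exactly once, because $\theta$ is connected. □

**Lemma 5.3.** *For every $e$ there is a scheme $\Psi$ for which all counts $\hom(F,\alpha;\Psi(B))$ with $|F|\le e$ are local, as quantities attached to the image of $\alpha$.*

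*Proof.* We go through the patterns in order, starting from the identity scheme. Suppose that $\Psi$ makes all patterns before $\theta=(F,Y)$ local.

If $\theta$ is not connected, there are two possibilities. It may be a single fact on roots, whose count is local by (S2). Otherwise it splits into two smaller patterns sharing only roots, and its count is the product of theirs. In both cases we keep $\Psi$.

If $\theta$ is connected, we show that $\mathrm{Pad}_\theta\circ\Psi$ works for $\theta$ and all earlier patterns. Let $A=\Psi(B)$ and $W=U^\Psi$. Fix such a pattern $(F',Y')$ and a map $\alpha$ of its roots into the padded universe.

Call a slot *pinned* if the image of $\alpha$ contains one of its fresh elements. Let $W_0\subseteq W$ be the union of the supports of that image. The states of the pinned slots are local by (S2). Let $A^\circ$ be $\mathrm{Pad}_\theta(A)$ with every unpinned slot reset to state $0$. By Lemma 5.2,
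$$\hom(F',\alpha;\mathrm{Pad}_\theta(A))=\hom(F',\alpha;A^\circ)-\iota .$$
If $(F',Y')=\theta$ and $\alpha$ maps into $W$, then $\iota$ is the number of injective homomorphisms $F\to A$ extending $\alpha$. Indeed, each of these is an isomorphism onto exactly one slot in state $1$. In every other case $\iota=0$.

Split the homomorphisms into $A^\circ$ into two kinds.

The first kind uses at least one fact contributed by a slot. For fixed states of the pinned slots, their number is a polynomial in the facts of $A$ of degree less than $|F|$. It is invariant under permutations fixing $W_0$, since all unpinned slots have the same state. By Lemma 5.1 and the induction hypothesis, it is local.

The second kind uses only facts of $A$. There are none unless $\alpha$ maps into $W$, and then there are $\hom(F',\alpha;A)$ of them. For an earlier pattern this is local by induction. For $\theta$ itself, subtracting $\iota$ leaves the number of non-injective homomorphisms. By Möbius inversion, that is a linear combination of the counts of proper quotients of $F$. These have fewer vertices and no more facts, so they are earlier patterns, and their counts are local. □

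### 5.3 The Hiding Theorem

**Lemma 5.4.** *For all $r$ and $j$ there is a scheme $\Phi$ for which $\mathrm{tp}_r$ of every $j$-tuple in $\Phi(B)$ is local.*

*Proof.* For $r=0$, take the identity. Suppose $\Phi$, with constant $w$, works for $(r,j+1)$. Let $e$ be the number of possible facts on $(j+1)w$ elements, and take $\Psi$ from Lemma 5.3. We claim that $\Phi\circ\Psi$ works for $(r+1,j)$.

Put $W=U^\Psi$, and fix a $j$-tuple $\bar a$ over $W^\Phi$ and a type $\tau$. For a structure $A$ on $W$, let
$$p(A)=\big|\{b\in W^\Phi:\ \mathrm{tp}_r(\bar ab)=\tau\text{ in }\Phi(A)\}\big|.$$
Each $b$ contributes an indicator that depends on at most $e$ facts of $A$, so $p$ has degree at most $e$. By (S1), $p$ is invariant under the permutations of $W$ fixing the support of $\bar a$. Lemmas 5.1 and 5.3 show that $p(\Psi(B))$ is local. This holds for every $\tau$, and $\mathrm{tp}_0(\bar a)$ is local by (S2). □

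**Theorem 5.5.** *For every schema and every $r$ there is a constant $t$ with the following property. For every $k$ there is a universe $U\supseteq[k]$ of size at most $(2k)^t$, and each structure $C$ on $[k]$ extends to a structure $\Phi(C)\supseteq C$ on $U$, such that*

1. *$\Phi(C)\equiv_r\Phi(C')$ for all $C,C'$, with respect to the universe $U$; and*
2. *any $s$ elements of $U$ span at most $ts$ facts of $\Phi(C)\setminus C$.*

*Proof.* Apply Lemma 5.4 with $j=0$. The empty tuple has empty support, which gives (1). Property (S3) gives (2). □

In particular, a structure containing a complete hypergraph on $k$ vertices can be indistinguishable from one in which every subset is sparse.

## 6 ANALYTICAL COMPARISON WITH SMOOTH SENSITIVITY

### 6.1 Layouts

We first describe where dense structures can be placed in a query. Given a nonempty $E\subseteq P$, call an attribute *outer* if it occurs in an atom of $E$, and *inner* otherwise. The atoms outside $E$ fall into *blocks*, which are their connected components under sharing an inner attribute.

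*Definition 6.1.* A *layout* consists of $E$ and disjoint nonempty sets $X_1,\dots,X_m$ of outer attributes, with union $X$ and $m\ge1$, such that:

- **(L1)** Every outer attribute also occurs outside $E$, and every private atom outside $E$ has an inner attribute.
- **(L2)** Each $X_a$ is assigned to a block that contains all its attributes.
- **(L3)** No atom of $E$ contains two attributes of $X$.

Its *exponent* is $\kappa=|X|-m-1$.

*Example 6.2.* For the star join, take $E=P$ and $X_1=\{x_1,\dots,x_{n_P}\}$. Then $\kappa=n_P-2$.

Public relations are not essential. Consider the cycle $R_1(x_1,x_2)\bowtie\cdots\bowtie R_n(x_n,x_1)$ with $n=6m$ and all relations private. Take $E=\{3,6,\dots,n\}$ and $X_a=\{x_{6a-5},x_{6a-3}\}$. Then $\kappa=n/6-1$. □

### 6.2 The Lower Bound

**Theorem 6.3.** *Let $q$ be a self-join-free join with a layout of exponent $\kappa$, and fix $r$. The hidden constants below depend only on $q$ and $r$.*

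(a) *For every $\beta\in(0,1]$ there is an instance $\mathbf I$, of size polynomial in $1/\beta$, on which every depth-$r$ function $\hat S\ge SS_\beta$ satisfies $\hat S(\mathbf I)=\Omega(\beta^{-\kappa})\cdot SS_\beta(\mathbf I)$.*

(b) *For every $\varepsilon\in(0,1]$ there is an instance $\mathbf I$, of size polynomial in $1/\varepsilon$, on which every unbiased $\varepsilon$-DP mechanism of depth $r$ has standard deviation $\Omega(\varepsilon^{-\kappa})\cdot SS_{\varepsilon/10}(\mathbf I)/\varepsilon$.*

*Proof.* Let $k=\lceil1/\beta\rceil$, where $\beta=\varepsilon/10$ in part (b). Let $v$ be the number of attributes, let $b$ be the number of blocks having an inner attribute, and put $\mu=k^v$.

*The instances.* Let $A$ be a structure on $U$ with one relation $G_a$ of arity $|X_a|$ for each $a$. Call an assignment $\gamma$ to the outer attributes of a block *admissible* if:

- it gives a fixed new value $\star$ to the attributes outside $X$;
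- it gives elements of $U$ to the attributes in $X$; and
- $\gamma(X_a)\in G_a$ for every $X_a$ assigned to the block.

For each admissible $\gamma$ and each $\nu\in[\mu]$, give all inner attributes of the block the value $(\text{block},\gamma,\nu)$, and insert the projections into the atoms of the block. Leave the relations of $E$ empty. Call the result $\mathbf I(A)$. In a block with inner attributes, each admissible $\gamma$ extends to exactly $\mu$ results.

Take as the universe $U$, the value $\star$, and all the triples above, whether or not $\gamma$ satisfies the third condition. Each element is then a label together with at most $|X|$ elements of $U$. Equalities and facts among such elements are determined by their labels and by $\mathrm{tp}_0$ of the underlying elements. By induction on $r$, the $\mathrm{tp}_r$ of a tuple is determined by its labels and by $\mathrm{tp}_{r|X|}$ of the underlying tuple.

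Apply Theorem 5.5 at depth $r|X|$, and let $C$ contain all possible facts over $[k]$. Then
$$\mathbf I_{\rm dense}:=\mathbf I(\Phi(C))\ \equiv_r\ \mathbf I(\Phi(\emptyset))=:\mathbf I_{\rm sparse}.$$
Both instances have polynomial size and an empty join.

*The dense instance.* Insert into each atom of $E$ all tuples that have a value in $[k]$ on its attribute in $X$, if it has one, and $\star$ elsewhere. By (L3) these are at most $|E|k$ insertions. They create at least $\mu^bk^{|X|}$ results. One of the insertions creates at least the average, so
$$SS_\beta(\mathbf I_{\rm dense})\ge e^{-\beta|E|k}\,\frac{\mu^bk^{|X|-1}}{|E|}=\Omega(\mu^bk^{|X|-1}).\tag{3}$$

*The sparse instance.* An instance within distance $j$ of $\mathbf I_{\rm sparse}$ has at most $j$ new tuples, and its relations in $E$ contain only new tuples. We bound its join size.

First consider results that use only original tuples outside $E$. By (L1), their outer attributes outside $X$ equal $\star$. By (L3), the attributes in $X$ draw their values from a set of size at most $j$. By Theorem 5.5(2), each $X_a$ then has at most $tj$ possible assignments. So there are at most $\mu^b(tj)^m$ such results.

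Any other result uses a new tuple in some block, and that block has an inner attribute by (L1). An original tuple has equal values on all its inner attributes, and the block is connected. Hence every inner attribute of such a block takes a value occurring in a new tuple, as does every outer attribute. At most $b-1$ other blocks have inner attributes, and each of those that uses only original tuples contributes a factor $\mu$. So there are at most $2^b\mu^{b-1}(vj)^v$ such results.

Now $LS^{(j)}$ is at most the largest join size within distance $j+1$. Therefore
$$SS_\beta(\mathbf I_{\rm sparse})=O(\mu^bk^m+\mu^{b-1}k^v)=O(\mu^bk^m).\tag{4}$$

*Conclusion.* For (a), $\hat S(\mathbf I_{\rm sparse})=\hat S(\mathbf I_{\rm dense})\ge SS_\beta(\mathbf I_{\rm dense})$, and we compare (3) with (4).

For (b), the $|E|k$ insertions above change the mean of the output by at least $\mu^bk^{|X|}$. They multiply probabilities by at most $e^{\varepsilon|E|k}=O(1)$. By (1), the standard deviation on $\mathbf I_{\rm dense}$ is $\Omega(\mu^bk^{|X|})$. The output distribution on $\mathbf I_{\rm sparse}$ is the same, and we compare with (4). □

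**Corollary 6.4.** *For each $n_P\ge2$, the best worst-case ratio to $SS_\beta$ that an integrable smooth upper bound can achieve on the star join is $\Theta(\beta^{-(n_P-2)})$ as $\beta\to0$. No self-join-free join with $n_P$ private relations needs a larger ratio.*

*Proof.* Combine Theorems 4.4 and 6.3 with Example 6.2. □

*Remark.* Laplace calibration uses $\beta=\varepsilon/(2\ln(2/\delta))$. The unavoidable ratio on the star join is then of order $(\log(1/\delta)/\varepsilon)^{n_P-2}$.

## 7 BIASED MECHANISMS AND PROJECTIONS

A biased mechanism is free to truncate the results created in Section 6, so we need a different argument. We use the join
$$q_2=R_1(x)\bowtie G(x,y)\bowtie R_2(y),$$
with $G$ public and $R_1,R_2$ private. We view $G$ as a bipartite graph and $R_1\cup R_2$ as a set of *active* vertices. The query counts the edges with both ends active.

A *chain of cost $k$* is a sequence of instances in which at most $k$ consecutive pairs are neighbors and all other consecutive pairs are $\equiv_r$. A depth-$r$ mechanism must treat its two ends as if they were at distance at most $k$. We will build a cheap chain that creates many disjoint edges.

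### 7.1 An Identity Between Neighborhood Counts

Let $\rho=3^r$, and let $\mathbb T$ be the infinite $\Delta$-regular tree with its bipartition. A *configuration* is a finite set $S$ of active vertices. For each type of radius-$\rho$ neighborhood, let $\chi(S)$ record the change in its number of occurrences caused by activating $S$. This is a finitely supported integer vector, invariant under side-preserving automorphisms of $\mathbb T$.

A *move* is a vector $\chi(S')-\chi(S)$, where $S$ and $S'$ differ in one vertex. For distinct $u,w\notin S$, put
$$J(u,w;S)=\chi(S+u+w)-\chi(S+u)-\chi(S+w)+\chi(S).$$
This vanishes when $\mathrm{dist}(u,w)>2\rho$, because no neighborhood then contains both vertices. For a further vertex $z$, expanding both sides gives
$$J(u,w;S+z)-J(u,w;S)=J(z,w;S+u)-J(z,w;S).\tag{5}$$

**Lemma 7.1.** *For every integer $m\ge2$ there are $\Delta,M,K\le m^{O(1)}$, with $m$ dividing $M$, such that the following holds for adjacent $u,w$. The vector $M\cdot J(u,w;\emptyset)$ is a sum of at most $3M/m$ moves, on configurations of size at most $K$ and diameter at most $2^{2\rho+1}$. The exponent $O(1)$ depends only on $r$.*

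*Proof.* Set
$$m_1=m,\qquad K_1=2,\qquad m_{\ell+1}=12m_\ell^2K_\ell,\qquad K_{\ell+1}=m_\ell K_\ell,$$
and let $\Delta=m_{2\rho}$. A *level-$\ell$ term* is a vector $\pm J(u,w;S)$ such that $\mathrm{dist}(u,w)\ge\ell$, and $S+u+w$ has size at most $K_\ell$ and diameter at most $2^\ell$. Terms of level $2\rho+1$ vanish.

We claim that for $\ell\le2\rho$, $m_\ell$ times a level-$\ell$ term is a sum of two moves and at most $4m_\ell^2K_\ell$ terms of level $\ell+1$.

Consider the branches of $\mathbb T$ at $u$, and let $S_1$ be the part of $S$ in the branch containing $w$. Any vertex $z$ in another branch has $\mathrm{dist}(z,w)\ge\ell+1$. So, by (5), $J(u,w;S)$ differs from $J(u,w;S_1)$ by at most $2K_\ell$ terms of level $\ell+1$.

Using automorphisms that fix $u$, place copies $(S_a,w_a)$ of $(S_1,w)$ in $m_\ell$ different branches. Let $S^a=\bigcup_bS_b\cup\{w_1,\dots,w_a\}$. Together with $u$, these sets have size at most $K_{\ell+1}$ and diameter at most $2^{\ell+1}$. The sum
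$$\sum_{a=1}^{m_\ell}J(u,w_a;S^{a-1})=\big[\chi(S^{m_\ell}+u)-\chi(S^{m_\ell})\big]-\big[\chi(S^0+u)-\chi(S^0)\big]$$
telescopes to two moves. By (5) again, each summand differs from $J(u,w_a;S_a)=J(u,w;S_1)$ by at most $2m_\ell K_\ell$ terms of level $\ell+1$. This proves the claim.

Let $M_\ell=m_\ell\cdots m_{2\rho}$, with $M_{2\rho+1}=1$. By downward induction, $M_\ell$ times a level-$\ell$ term is a sum of at most $3M_\ell/m_\ell$ moves, since
$$2M_{\ell+1}+4m_\ell^2K_\ell\cdot\frac{3M_{\ell+1}}{m_{\ell+1}}=3M_{\ell+1}=\frac{3M_\ell}{m_\ell}.$$
Take $M=M_1$ and $K=K_{2\rho+1}$. □

### 7.2 A Cheap Chain

The configurations in Lemma 7.1 are expensive to build, but they can be reused.

**Lemma 7.2.** *For every $r$ there is $c>0$ such that, for all large $k$, there are instances $\mathbf I_0,\mathbf I_1$ of size $k^{O(1)}$, with the same $G$ and joined by a chain of cost at most $k$, such that*

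1. *$q_2(\mathbf I_0)$ is empty, but one insertion makes it nonempty; and*
2. *$q_2(\mathbf I_1)$ is a matching of size $\lambda\ge k^{1+c}$.*

*Proof.* Apply Lemma 7.1 with $m=\lfloor k^\eta\rfloor$, and put $Q=3M/m$. Choose the constant $\eta>0$ small enough that $8QK\le k$. Let $L=\lfloor k/(2Q)\rfloor$, so that $L\ge k/(4Q)$.

Let $G$ consist of $2LM+Q$ disjoint copies of a ball of radius $2^{2\rho+1}+2\rho+1$ in $\mathbb T$. Each configuration of Lemma 7.1 fits into one copy, at distance at least $2\rho$ from the leaves. If configurations are placed in separate copies, the neighborhood counts of the instance equal a fixed vector plus the sum of their vectors $\chi$. By Fact 3.4, instances with equal sums are $\equiv_r$.

For $0\le j\le L$, let $\mathbf J_j$ contain $jM$ copies of $\{u,w\}$, together with $(L-j)M$ copies each of $\{u\}$ and of $\{w\}$. Put $\mathbf I_0=\mathbf J_0$ and $\mathbf I_1=\mathbf J_L$. Let $\mathbf J_j^*$ be $\mathbf J_j$ with the starting configuration of each move of Lemma 7.1 added in a copy of its own.

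Going between $\mathbf J_j$ and $\mathbf J_j^*$ costs at most $QK$. Performing all the moves on $\mathbf J_j^*$ costs at most $Q$, and adds
$$M\big(\chi(\{u,w\})-\chi(\{u\})-\chi(\{w\})\big)$$
to the neighborhood counts. The resulting instance is therefore $\equiv_r\mathbf J_{j+1}^*$, in which the starting configurations are intact again.

The whole chain costs at most $2QK+LQ\le k$, while $\lambda=LM\ge km/12$. Any $c<\eta$ works. □

### 7.3 Consequences

Call an instance *one-to-one* if $q_2(\mathbf I)$ is a matching. The size of a maximum matching among the active vertices has global sensitivity $1$, and equals $|q_2(\mathbf I)|$ on these instances. Adding Laplace noise to it gives a polynomial-time $\varepsilon$-DP mechanism with error $O(1/\varepsilon)$ on all of them. This is the flow-based truncation of [16] with threshold $1$.

**Theorem 7.3.** *For every $r$ there is $c>0$ such that the following holds for all small enough $\varepsilon$ and all $\delta\le\varepsilon/2$. Every $(\varepsilon,\delta)$-DP mechanism of depth $r$ for $q_2$ has error at least $\varepsilon^{-1-c}$, with probability at least $1/3$, on some one-to-one instance of size polynomial in $1/\varepsilon$.*

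*Proof.* Use Lemma 7.2 with $k=\lfloor1/(4\varepsilon)\rfloor$. Suppose that on both $\mathbf I_0$ and $\mathbf I_1$ the error is below $\lambda/2$ with probability more than $2/3$. Following the chain,
$$\tfrac23<\Pr[\mathcal M(\mathbf I_0)<\lambda/2]\le e^{k\varepsilon}\big(\Pr[\mathcal M(\mathbf I_1)<\lambda/2]+k\delta\big)\le e^{1/4}\big(\tfrac13+\tfrac18\big)<\tfrac23 .$$
This is a contradiction. For small $\varepsilon$ we have $\lambda/2\ge\varepsilon^{-1-c}$, after decreasing $c$. □

*Remark.* R2T [8] has error at most $1/\varepsilon$ times the largest contribution of a private tuple, up to polylogarithmic factors. On the instances above that contribution is at most $1$, and the logarithms are $O(\log(1/\varepsilon))$. So no integrable mechanism has this guarantee.

With a projection, the loss becomes polynomial in $N$ even at fixed privacy parameters. Let $Z$ be public, and consider
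$$q_\exists=\pi_z\big(Z(z)\bowtie R_1(x)\bowtie G(x,y)\bowtie R_2(y)\big).$$
Its count is $|Z|$ if some edge has both ends active, and $0$ otherwise. The constant $|Z|\le N$ is a trivial smooth upper bound.

**Theorem 7.4.** *Fix $r$ and $\beta>0$. There are arbitrarily large instances of $q_\exists$ with $SS_\beta\le1$ on which every $\beta$-smooth upper bound of depth $r$ is at least $N^{1-o(1)}$. On the same instances, for any fixed $\varepsilon$, every unbiased $\varepsilon$-DP mechanism of depth $r$ has standard deviation at least $N^{1-o(1)}$.*

*Proof.* Given a large $\zeta$, choose the least $k$ with $k^{1+c}\ge1+(\ln\zeta)/\beta$. Then $k=o(\log\zeta)$. Add the same relation $Z$, consisting of $\zeta$ fresh keys, to every instance in the chain of Lemma 7.2. The equalities between neighborhood counts are preserved, so this is still a chain. Also $N=(1+o(1))\zeta$.

Destroying the matching in $\mathbf I_1$ takes $\lambda$ steps, so $LS^{(j)}(\mathbf I_1)=0$ for $j<\lambda-1$. Hence $SS_\beta(\mathbf I_1)\le\zeta e^{-\beta(\lambda-1)}\le1$.

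On the other hand, $LS(\mathbf I_0)=\zeta$. Following the chain, a depth-$r$ smooth upper bound satisfies
$$\hat S(\mathbf I_1)\ge e^{-\beta k}\hat S(\mathbf I_0)\ge\zeta^{1-o(1)}.$$

For an unbiased mechanism, the means on $\mathbf I_0$ and $\mathbf I_1$ differ by $\zeta$, and probabilities differ by a factor of at most $e^{\varepsilon k}$. By (1), the standard deviation on $\mathbf I_1$ is at least $\zeta e^{-\varepsilon k/2}=\zeta^{1-o(1)}$. □

## 8 FUTURE WORK

Three questions remain. First, our bounds are tight in the worst case over queries but not for each query. For the cycles of Example 6.2, the exponent lies between $n/6-1$ and $n-2$. Second, the exponent $c$ in Theorem 7.3 tends to zero as the depth grows, and we do not know whether deeper SQL really makes it vanish. Third, our proofs do not cover recursion or per-row randomness, and it would be useful to know how much of either suffices to remove the price.
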